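\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
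\newcommand{\reals}{\mathbb{R}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}

\title{Generalization Bounds for Deep ReLU and Lipschitz Networks\\ via Gaussian Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many examples are needed to learn a deep network
\[
W_t\circ\rho\circ W_{t-1}\circ\cdots\circ\rho\circ W_1
\]
of width $d$, when each $W_i$ has spectral norm $O(1)$ and lies within Frobenius distance $R\ge1$ of a reference matrix. For inputs of norm $\sqrt d$, Daniely and Granot proved a bound of $\tilde O(dR^2/\epsilon^2)$ for certain analytic activations. For the ReLU at depth three or more, the known bound is $\tilde O(d^2R^2/\epsilon^2)$, which is no better than counting the weights. We prove a bound of $\tilde O(dR^4/\epsilon^2)$ for \emph{every} Lipschitz activation, every fixed depth and arbitrary reference matrices. It holds whenever the inputs are log-concave with bounded covariance (for instance, uniform on $[-1,1]^d$), or are a Lipschitz image of such inputs. The labels are unrestricted. If all layers but one move by $O(1)$, the bound becomes $\tilde O(dR^2/\epsilon^2)$, which is optimal up to logarithmic factors.

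More generally, the sample complexity is nearly linear in the number of neurons, and polynomial in the depth, in the distance from the reference and in the Lipschitz constant of the network with respect to its input and biases. No product of spectral norms appears, and the activation need not act coordinate-wise. In this generality the assumption on the inputs cannot be dropped.

The proof shows that, after a short description of the weights has been extracted, the effect of everything that remains can be reproduced by constant bias vectors. It combines a Gaussian rotation argument with a covering lemma for norms that depend on the center of the ball.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Consider fully connected networks of depth $t$ and width $d$, with activation $\rho$ and inputs in $[-1,1]^d$. Fix reference matrices $W^0_1,\ldots,W^0_t$ of spectral norm $O(1)$. They may be a random initialization, or the weights of a pretrained model. We are interested in the class
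\[
\cn_R(W^0)=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1 \;:\; \|W_i-W_i^0\|\le O(1),\ \|W_i-W_i^0\|_F\le R\right\}.
\]
In this introduction $t$ is a constant and $R\ge1$. The class has $\Theta(d^2)$ parameters. Training often moves the weights by much less than their norm \cite{NK19}, so one would like to know whether a small $R$ is enough to guarantee generalization from far fewer than $d^2$ examples.

Spectrally normalized bounds \cite{BFT17,NBS18} give a sample complexity of $\tilde O(d^2R^2/\epsilon^2)$. One factor of $d$ is the squared norm of the input, and the other is the width. Daniely and Granot \cite{DG19} removed one of them, and obtained $\tilde O(dR^2/\epsilon^2)$. Their approximate description length method builds unbiased estimators from the Taylor series of $\rho$, and needs bounds on all of its derivatives. They left the ReLU as an open problem.

Subsequent progress concerns shallow networks or a zero reference. With one hidden layer, the bound extends to all coordinate-wise Lipschitz activations \cite{VSS22,DG24} (see also \cite{MS23,LX26}), and \cite{DG24} asks for an extension to deeper networks. When $W^0=0$ there are width-free bounds at any depth, in terms of the product of all the Frobenius norms \cite{GRS18} or, very recently, of pairwise products \cite{Sha26}. The latter bound reads $\tilde O(d^2R^4/\epsilon^4)$ for inputs of norm $\sqrt d$, and Shamir notes that its proof does not readily extend to a non-zero reference. Analyses of lazy training, such as \cite{CG19}, use a random reference and a very large width. We are not aware of any bound below the number of parameters for ReLU networks of depth three or more around arbitrary reference matrices.

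Can such a bound follow from the Lipschitz property alone? For worst-case inputs it cannot. Lipschitz activations that do not act coordinate-wise can be very expensive \cite{DG24,MS23}, and a variant of these examples needs $\Omega(d^2)$ examples at $R=1$ (theorem \ref{thm:worst}). We show that this obstruction disappears for a broad family of input distributions. Suppose that the input is log-concave with covariance $O(1)$, or is an $O(1)$-Lipschitz image of such a vector. This includes the uniform distribution on $[-1,1]^d$, Gaussians, and the outputs of Lipschitz generative networks, which have been proposed as a model for real data \cite{SLTC20}. Then for every Lipschitz activation, every $W^0$ and every way of labeling the inputs, the sample complexity of $\cn_R(W^0)$ is
\[
\tilde O\left(\frac{dR^4}{\epsilon^2}\right).
\]
This improves the previous bound by a factor of $d/R^2$, and is sub-linear in the number of parameters when $R\ll d^{1/4}$. If the layers have different radii, $R^4$ is replaced by the squared product of the two largest. In particular, if one layer moves by $R$ and the others by $O(1)$, we get $\tilde O(dR^2/\epsilon^2)$, and we prove that this is optimal even for Gaussian inputs. When several layers move far, a gap of $R^2$ remains between our upper and lower bounds.

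Our main result, theorem \ref{thm:upper}, is more general. It does not constrain spectral norms. It only uses the Lipschitz constant of the network's layers with respect to the input and the biases, and it is polynomial in this constant and in the depth. Measuring sensitivity by perturbing all layers at once is an idea of Wei and Ma \cite{WM20}. Their Frobenius-norm bound contains both the width and the squared norms of the hidden layers, so it is quadratic in $d$ in our setting. The use of high-dimensional concentration of the inputs is inspired by Bubeck and Sellke \cite{BS23}, whose generalization bound for Lipschitz classes is linear in the number of parameters at our input scale. Our bound is linear in the number of \emph{neurons}.

Like the method of \cite{DG19}, our proof gives each network a short description. Write $W=C+\Delta$, where $C$ is the part that we describe. The network with weights $W$ is the network with weights $C$, with an input-dependent bias $\Delta_i\bh_i(\x)$ added to layer $i$. Here $\bh_i(\x)$ is the input to that layer. Standard covering arguments make this bias small, which can take $d^2$ bits. We let it stay large, and show that it can be \emph{frozen}: if $C$ is chosen well, the bias can be computed from one fixed input instead of from $\x$, and the loss barely changes. We bound the change using the Gaussian rotation of Maurey and Pisier \cite{Pis86}. The bound is a norm of $\Delta$ that itself depends on $C$, and we prove a covering lemma that handles this dependence.

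\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants are Euclidean, and $DT$ is the Jacobian of a map $T$. The symbol $\lesssim$ hides a universal constant. For a real random variable $X$ we put $\|X\|_p=(\E|X|^p)^{1/p}$ and
\[
\|X\|_{\psi_2}=\inf\left\{s>0:\E e^{X^2/s^2}\le2\right\}.
\]
Up to universal constants, $\|X\|_{\psi_2}$ equals the supremum of $\|X\|_p/\sqrt p$ over integers $p\ge2$. By Jensen's inequality, conditional expectation does not increase it. We use repeatedly that any subset of a ball of radius $r$ in $\reals^k$ contains a $\delta$-net of size at most $(1+2r/\delta)^k$.

\subsection{Uniform Convergence and Covering Numbers}
Labels lie in a standard Borel space $\cy$. A loss is a measurable function $\ell:\reals^k\times\cy\to[0,1]$, and it is $L$-Lipschitz if it is so in its first argument. For a distribution $\cd$ and a sample $S\sim\cd^m$, let $\ell_\cd(h)$ and $\ell_S(h)$ be the expected and the empirical loss of $h$. We measure uniform convergence over a class $\ch$ by
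\[
\rep_\cd(S,\ch)=\sup_{h\in\ch}\left|\ell_\cd(h)-\ell_S(h)\right|.
\]
Our covers will be in the $\psi_2$ norm of the underlying distribution. We use them through the following form of Dudley's chaining bound.

\begin{lemma}\label{lem:chain}
Let $\cf$ be a class of $[0,1]$-valued functions of a random element $\xi$. Let $m\ge10$ and $n,A\ge1$. Assume that
\begin{enumerate}
\item for every $\epsilon\in[\frac1{2m},\frac14]$ there are at most $e^{n/\epsilon^2}$ functions with values in $[0,1]$ such that every $f\in\cf$ is within $\psi_2$-distance $A\epsilon$ of one of them;
\item $\cf$ contains a $\frac1m$-net, in the supremum norm, of size at most $e^{nm^2}$.
\end{enumerate}
Then for independent copies $\xi_1,\ldots,\xi_m$ of $\xi$,
\[
\E\sup_{f\in\cf}\Big|\frac1m\sum_{i=1}^mf(\xi_i)-\E f(\xi)\Big|\lesssim A\sqrt{\frac nm}\,\ln m .
\]
\end{lemma}
\begin{proof}
For a class of $k$ functions of $\psi_2$ norm at most $s$, the left side is $\lesssim s\sqrt{\ln(2k)/m}$, by the sub-Gaussian maximal inequality \cite{Ver18}. At a cost of $2/m$ we replace $\cf$ by the net in item 2. Let $j_1=\lceil\log_2m\rceil$, and for $2\le j\le j_1$ let $f_j$ be the approximation of $f$ given by item 1 with $\epsilon=2^{-j}$. Write
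\[
f=f_2+\sum_{j=3}^{j_1}(f_j-f_{j-1})+(f-f_{j_1}).
\]
The first term is bounded by $1$ and ranges over at most $e^{16n}$ functions. The $j$'th difference has norm at most $3A2^{-j}$ and ranges over at most $e^{2n4^j}$ functions. The last term has norm at most $A/m$ and ranges over at most $e^{nm^2}$ functions. Each term therefore contributes $\lesssim A\sqrt{n/m}$.
\end{proof}

\subsection{Basic Inequalities}
\begin{lemma}\label{lem:gauss}
Let $\bw$ be a standard Gaussian vector and let $p\ge2$.
\begin{enumerate}
\item If $Q_1,\ldots,Q_k$ are non-negative $\lambda$-Lipschitz functions with $\E Q_j(\bw)\le\mu$, then $\|\max_jQ_j(\bw)\|_p\lesssim\mu+\lambda\sqrt{p+\ln k}$.
\item For any matrix $A$, $\big\|\|A\bw\|\big\|_p\lesssim\|A\|_F+\sqrt p\|A\|\lesssim\sqrt p\|A\|_F$.
\item A standard Gaussian matrix with at most $N$ rows and $N$ columns has expected spectral norm at most $2\sqrt N$.
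\item Let $H$ be a $\lambda$-Lipschitz map on $\reals^k$ and let $\tilde H(\cdot)=\E H(\cdot+\tau\bw)$. Then $\tilde H$ is smooth and $\lambda$-Lipschitz, $\|\tilde H-H\|\le\lambda\tau\sqrt k$ everywhere, and $D\tilde H$ is $(\lambda/\tau)$-Lipschitz in the spectral norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian concentration gives $\|(Q_j(\bw)-\mu)_+\|_r\lesssim\lambda\sqrt r$ for $r\ge2$. Item 1 follows by taking $r=p+\ln k$, and item 2 is a special case. Item 3 is in \cite{Ver18}. In item 4 only the last claim needs a comment. The derivative of $D\tilde H$ in a unit direction $\bv$ is $\tau^{-1}\E[\inner{\bw,\bv}DH(\cdot+\tau\bw)]$, which has norm at most $\lambda/\tau$.
\end{proof}

We also need the convex hull form of Talagrand's majorizing measure theorem, applied to the dual unit ball of a seminorm.

\begin{theorem}[\cite{Tal87,Tal05}]\label{thm:tal}
There is a universal constant $c_0$ with the following property. Let $(V,|\cdot|)$ be a finite dimensional Euclidean space, let $G$ be a standard Gaussian in $V$, and let $\|\cdot\|_*$ be a seminorm with $\E\|G\|_*\le\omega$. Then there are $\ba_1,\ba_2,\ldots\in V$ such that
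\[
|\ba_j|\le\frac{c_0\,\omega}{\sqrt{\ln(j+1)}}\quad\text{for all }j,\qquad \|\bv\|_*\le\sup_j\inner{\ba_j,\bv}\quad\text{for all }\bv\in V.
\]
\end{theorem}

\section{Simplified Decoupling}

\subsection{A Single Trained Layer}
We first explain the idea when the input is a standard Gaussian in $\reals^d$ and only the first layer is trained. This subsection is motivation, and the later proofs do not rely on it.

Write $W_1=C+\Delta$. The network computes $g(\x,\Delta\x)$, where $g$ is determined by $C$ and is $O(1)$-Lipschitz in its second argument. Pretend that $g$ is differentiable, and let $\nabla g$ be the gradient in that argument. We want to replace $\Delta\x$ by $\Delta\x''$, where $\x''$ is an independent copy of $\x$. Let $\phi$ be uniform in $[0,\pi/2]$ and put
\[
\x'=\x\cos\phi+\x''\sin\phi,\qquad\bw=-\x\sin\phi+\x''\cos\phi .
\]
Then $\bw$ is the derivative of $\x'$ in $\phi$, so
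\[
g(\x,\Delta\x'')-g(\x,\Delta\x)=\frac\pi2\,\E_\phi\inner{\nabla g(\x,\Delta\x'),\Delta\bw}.
\]
In the argument of Maurey and Pisier the gradient is a function of $\x'$, and is thus independent of $\bw$. Here it also depends on $\x$, and it may well be aligned with $\Delta\bw$. However, it depends on $\Delta$ only through the $d$ numbers $\bu=\Delta\x'$, and these are fixed once we condition on $\x'$. So the error is controlled by the seminorms
\[
Q_\bu(\Delta)=\left(\E\left[\inner{\nabla g(\x,\bu),\Delta\bw}^2\,\middle|\,\phi,\x'\right]\right)^{1/2}.
\]
For a Gaussian matrix $G$, each $Q_\bu(G)$ has mean $O(\sqrt d)$ and fluctuations of order $1$. Hence the maximum over $e^{\tilde O(d)}$ choices of $\bu$ is still $\tilde O(\sqrt d)$. By comparison, $\|G\x\|$ is of order $d$. Covering numbers depend on the square of this Gaussian mean, and this is where we save a factor of $d$.

\subsection{Norms that Depend on the Center}
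For a single norm, the passage from Gaussian means to covering numbers is the dual Sudakov inequality \cite{PT86}. Our seminorms involve $g$, and so they depend on the center $C$ that we are trying to choose. The next lemma shows that this costs nothing, even if the dependence is arbitrary. Its proof is a perceptron argument, in the spirit of \cite{Zha02}.

\begin{lemma}\label{lem:cover}
Let $(V,|\cdot|)$ be a finite dimensional Euclidean space with standard Gaussian $G$. Let $K\subset V$ be closed and convex, with $0\in K$ and $|\bv|\le r$ on $K$. For each $\bc\in K$ let $\|\cdot\|_\bc$ be a seminorm with $\E\|G\|_\bc\le\omega$. Then for every $\epsilon>0$ there is $\cc\subset K$ with
\[
\ln|\cc|\lesssim1+\frac{r^2\omega^2}{\epsilon^2}
\]
such that every $\bv\in K$ has some $\bc\in\cc$ with $\|\bv-\bc\|_\bc\le\epsilon$.
\end{lemma}
\begin{proof}
For each $\bc\in K$ fix a sequence $\ba_1^\bc,\ba_2^\bc,\ldots$ as in theorem \ref{thm:tal}. Given $\bv\in K$, start from $\bc=0$. As long as $\|\bv-\bc\|_\bc>\epsilon$, choose $j$ with $\langle\ba_j^\bc,\bv-\bc\rangle>\epsilon$, and replace $\bc$ by the point $\bc'\in K$ nearest to $\bc+\epsilon\ba_j^\bc/|\ba_j^\bc|^2$. Projecting on $K$ does not increase the distance to $\bv$, so
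\[
|\bv-\bc'|^2\le|\bv-\bc|^2-\frac{\epsilon^2}{|\ba_j^\bc|^2}\le|\bv-\bc|^2-\frac{\epsilon^2\ln(j+1)}{c_0^2\omega^2}.
\]
Thus the process stops, and the chosen indices $j_1,j_2,\ldots$ satisfy $\sum_s\ln(j_s+1)\le b$, where $b=c_0^2r^2\omega^2/\epsilon^2$. The final center is determined by the indices. Let $\cc$ be the set of final centers.

To count them, give each finite sequence of indices the weight $\prod_s(j_s+1)^{-2}$. The total weight of all sequences is $\sum_{k\ge0}(\pi^2/6-1)^k<3$. Each sequence that occurs has weight at least $e^{-2b}$. Hence $|\cc|\le3e^{2b}$.
\end{proof}

\section{Decoupling for Deep Networks}

We now carry out the argument when all layers are trained, the activation is not differentiable and the input is not Gaussian.

\subsection{Regular Distributions}
\begin{definition}
Let $\kappa\ge1$ and $q\ge2$. A random vector $\x$ is \emph{$(\kappa,q)$-regular} if it can be coupled with a standard Gaussian vector $\z$, of any finite dimension, so that for some continuously differentiable map $T$,
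\[
\big\|\|DT(\z)\|\big\|_q\le\kappa\qquad\text{and}\qquad\big\|\|\x-T(\z)\|\big\|_q\le\kappa .
\]
\end{definition}
We will take $q$ logarithmic in the sample size. The parameter $\kappa$ then plays the role that $\|\x\|$ plays in distribution-free bounds.

\begin{lemma}\label{lem:regular}
Let $q\ge2$ and $d\ge2$.
\begin{enumerate}
\item The standard Gaussian and the uniform distribution on $[-1,1]^d$ are $(1,q)$-regular.
\item Let $\x$ be $(\kappa,q)$-regular, let $\Psi$ be $\lambda$-Lipschitz with $\lambda\ge1$, and let $\bb$ be any random vector with $\|\bb\|\le B$, possibly dependent on $\x$. Then $\Psi(\x)+\bb$ is $(2\lambda\kappa+B,q)$-regular.
\item A log-concave vector in $\reals^d$ with covariance at most $I$ is $(\kappa,q)$-regular with $\kappa\lesssim q\ln^6d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the cube, apply to each coordinate of $\z$ the $1$-Lipschitz map $s\mapsto2\Pr(z_1\le s)-1$. For item 2 use $\tilde\Psi\circ T$, where $\tilde\Psi$ is a smoothing of $\Psi$ as in lemma \ref{lem:gauss}, with $\tau$ small.

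For item 3, suppose first that the law is isotropic and compactly supported. Mikulincer and Shenfeld \cite[Section 1.3]{MiS24} construct a random vector $X$ with this law on Wiener space, whose Malliavin derivative satisfies, in operator norm,
\[
\E\|DX\|^{2k}\le\zeta^k(2k+1)!\,(\ln d)^{12k}\qquad(k=1,2,\ldots)
\]
for a universal $\zeta$. With $k=\lceil q/2\rceil$ this gives $\big\|\|DX\|\big\|_q\lesssim q\ln^6d$. Condition $X$ on the first $n$ Gaussian coordinates of an orthonormal basis, and apply the Ornstein--Uhlenbeck semigroup for a time $s>0$. The result is a smooth function $T$ of $n$ standard Gaussians. By Jensen's inequality, neither operation increases the $L_q$ norm of the derivative. Also, $T$ is arbitrarily close to $X$ in $L_q$ if $n$ is large and $s$ is small.

A general isotropic log-concave law is a limit, in the $q$-Wasserstein distance, of compactly supported ones: condition on a large ball and renormalize. Finally, a log-concave law with covariance at most $I$ is the image of an isotropic one under a $1$-Lipschitz affine map.
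\end{proof}

\subsection{Stable Networks}
Fix widths $d_0,\ldots,d_t$ and let $N=d_0+\cdots+d_t$ be the number of neurons. Fix continuous maps $\rho_i:\reals^{d_i}\to\reals^{d_i}$. For weights $W=(W_1,\ldots,W_t)$ and biases $\bu=(\bu_1,\ldots,\bu_t)$ define
\[
\bh_1=\x,\qquad\bh_{i+1}=\rho_i(W_i\bh_i+\bu_i)\quad(1\le i<t),
\]
and put
\[
H_W(\x,\bu)=(\bh_1,\ldots,\bh_t),\qquad F_W(\x,\bu)=W_t\bh_t+\bu_t,\qquad\Phi_W=(H_W,F_W).
\]
The predictor is $f_W(\x)=F_W(\x,0)$. We identify a tuple of matrices with the corresponding block diagonal matrix.

\begin{definition}
The weights $W$ are \emph{$\Lambda$-stable} if $(\x,\bu)\mapsto\Phi_W(\x,\bu)$ is $\Lambda$-Lipschitz.
\end{definition}

The identity in the next lemma trades weights for biases. It is also the key step in \cite{WM20}.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item If the $\rho_i$ are $1$-Lipschitz and $\|W_i\|\le r$ for all $i$, where $r\ge1$, then $W$ is $(t+1)r^t$-stable.
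\item For all $W,C,\x,\bu$ we have $\Phi_W(\x,\bu)=\Phi_C\big(\x,\bu+(W-C)H_W(\x,\bu)\big)$.
\item If $W$ is $\Lambda$-stable and $\|W-C\|\le\frac1{4\Lambda}$, then $C$ is $2\Lambda$-stable.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $(\x,\bu)$ moves by $\delta$. The movements of its $t+1$ blocks sum to at most $\sqrt{t+1}\,\delta$, so each of the $t+1$ blocks of $\Phi_W$ moves by at most $r^t\sqrt{t+1}\,\delta$. This proves item 1. Item 2 follows by induction on the layers, because $W_i\bh_i+\bu_i=C_i\bh_i+\bu_i+(W_i-C_i)\bh_i$. For item 3, suppose that $\Phi_C$ moves by $\delta'$. Item 2, with $W$ and $C$ exchanged, gives $\delta'\le\Lambda(\delta+\|W-C\|\delta')\le\Lambda\delta+\delta'/4$.
\end{proof}

\subsection{The Norm at a Center}\label{sec:norm}
Fix reference matrices $W^0_i$, radii $R_i\ge0$ and $\Lambda\ge1$, and let
\begin{equation}\label{eq:class}
K=\left\{W:\|W_i-W_i^0\|_F\le R_i\text{ for all }i\right\},\qquad\cw=\{W\in K:W\text{ is }\Lambda\text{-stable}\}.
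\end{equation}
Fix a sample size $m$, an $L$-Lipschitz loss with $L\ge1$, and a distribution $\cd$ of $(\x,y)$ for which $\x$ is $(\kappa,10\ln m)$-regular. Let $\bar\x=\E\x$, and let $M\ge1$ satisfy $\|H_W(\bar\x,0)\|\le M$ for all $W\in\cw$. Put
\begin{equation}\label{eq:theta}
\Theta=L\kappa\Lambda^2\Big(1+\sum_iR_i+\Lambda\sum_{j<i}R_iR_j\Big),\qquad\Gamma=\ln(mM).
\end{equation}
For the rest of this section we assume that
\begin{equation}\label{eq:standing}
m\ge10\qquad\text{and}\qquad\Theta\sqrt{tN}\le\sqrt m .
\end{equation}
Our generalization bound will be trivial otherwise.

\paragraph{The rotation.}
Let $\z$ and $T$ witness the regularity of $\x$, and let $\xi=(\x,y,\z)$. Independently of $\xi$ and of each other, draw a copy $\z''$ of $\z$ and a uniform $\phi\in[0,\pi/2]$. Put
\[
\z'=\z\cos\phi+\z''\sin\phi,\qquad\bw=-\z\sin\phi+\z''\cos\phi .
\]
Then $\phi,\z',\bw$ are independent, and $\z'$ and $\bw$ are standard Gaussians.

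\paragraph{A good event.}
We discard some rare inputs, in a way that does not depend on the weights. Let
\[
\cg=\left\{\z:\|DT(\z)\|\le e\kappa\text{ and }\|T(\z)-\bar\x\|\le m^6\right\}.
\]
By Markov's inequality the first condition fails with probability at most $m^{-10}$. Since $DT$ has rank at most $N$, the Gaussian Poincar\'e inequality gives $\E\|T(\z)-\bar\x\|^2\le(N+1)\kappa^2\le2m$. Hence $\Pr(\z\notin\cg)\le2m^{-10}$. Next, let
\[
\beta(\z)=\E\left[\one_{\z'\notin\cg}\,\|DT(\z')\bw\|\,\middle|\,\z\right].
\]
By Cauchy--Schwarz, $\E\beta(\z)\le\sqrt2m^{-5}\kappa\sqrt N\le m^{-4}$. Define
\[
\cg_0=\{\z\in\cg:\beta(\z)\le m^{-2}\},\qquad\ca=\left\{\xi:\z\in\cg_0\text{ and }\|\x-T(\z)\|\le e\kappa\right\}.
\]
By Markov's inequality again,
\begin{equation}\label{eq:good}
\Pr(\z\notin\cg_0)\le\Pr(\xi\notin\ca)\le2m^{-2}.
\end{equation}

\paragraph{The norm.}
Let $\cu$ be an $m^{-6}$-net of the bias vectors of norm at most $Mm^6$, with $\ln|\cu|\lesssim N\Gamma$. For a tuple of matrices $\Delta$ put
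\[
\nu(\Delta)=L\kappa\Lambda^2\sum_i\Big(1+\Lambda\sum_{j<i}R_j\Big)\|\Delta_i\|.
\]
If $C\in K$ is not $2\Lambda$-stable, we define $\|\Delta\|_C=\nu(\Delta)$. Suppose now that $C$ is $2\Lambda$-stable. Then
\[
g_C(\x,y,\bu)=\ell(F_C(\x,\bu),y)
\]
is $2L\Lambda$-Lipschitz in $\bu$. Apply the smoothing of lemma \ref{lem:gauss} with $\tau=m^{-2}$ to $H_C$ in the variables $(\x,\bu)$, and to $g_C$ in the variable $\bu$. Call the results $\tilde H$ and $\tilde g$, and write $\nabla\tilde g$ for the gradient in $\bu$. For a bias vector $\bu$ define the random variable
\[
Z_\bu(\Delta)=\one_{\z'\in\cg}\inner{\nabla\tilde g(\x,y,\bu),\ \Delta\,\partial_\x\tilde H(T(\z'),\bu)\,DT(\z')\bw},
\]
which is linear in $\Delta$. Let
\[
Q_{p,\bu}(\Delta)=\frac1{\sqrt p}\left(\E\left[|Z_\bu(\Delta)|^p\,\middle|\,\phi,\z'\right]\right)^{1/p},\qquad Q(\Delta)=\max_{p\in\{2,\ldots,N\},\ \bu\in\cu}Q_{p,\bu}(\Delta).
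\]
These are seminorms in $\Delta$ for each value of $(\phi,\z')$. Finally, define
\[
\|\Delta\|_C=\nu(\Delta)+\left(\E_{\phi,\z'}\,Q(\Delta)^N\right)^{1/N}.
\]

Let $V$ be the space of tuples $\Delta$ with $\Delta_i=0$ whenever $R_i=0$. We give it the Euclidean norm $|\Delta|^2=\sum_{i:R_i>0}\|\Delta_i\|_F^2/R_i^2$. Its standard Gaussian is $G=(R_1G_1,\ldots,R_tG_t)$, where the $G_i$ are independent standard Gaussian matrices.

\begin{lemma}\label{lem:width}
For every $C\in K$ we have $\E\|G\|_C\lesssim\Theta\sqrt{N\Gamma}$.
\end{lemma}
\begin{proof}
Item 3 of lemma \ref{lem:gauss} gives $\E\nu(G)\le2\Theta\sqrt N$, so we may assume that $C$ is $2\Lambda$-stable. Fix $\phi$, $\z'\in\cg$, $\bu\in\cu$ and $2\le p\le N$, and work conditionally on $(\phi,\z')$. Write $Z_\bu(\Delta)=\inner{\ba,\Delta J\bw}$. The matrix $J=\partial_\x\tilde H(T(\z'),\bu)DT(\z')$ is fixed, has rank at most $N$, and satisfies $\|J\|\le2e\Lambda\kappa$. The vector $\ba=\nabla\tilde g(\x,y,\bu)$ may depend on $\bw$, but $\|\ba\|\le2L\Lambda$. Let $R=\max_iR_i$.

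By item 2 of lemma \ref{lem:gauss},
\[
Q_{p,\bu}(\Delta)\le\frac{2L\Lambda}{\sqrt p}\big\|\|\Delta J\bw\|\big\|_p\lesssim L\Lambda\|\Delta J\|_F\lesssim L\kappa\Lambda^2R\,|\Delta|\le\Theta|\Delta| .
\]
So the seminorm $Q_{p,\bu}$ is $O(\Theta)$-Lipschitz on $V$. For fixed $\ba$ and $\bw$, the variable $\inner{\ba,GJ\bw}$ is a centered Gaussian with standard deviation at most $R\|\ba\|\|J\bw\|$. By Jensen's inequality and Fubini's theorem,
\[
\E_GQ_{p,\bu}(G)\le\left(\E_GQ_{p,\bu}(G)^p\right)^{1/p}\lesssim RL\Lambda\big\|\|J\bw\|\big\|_p\lesssim RL\kappa\Lambda^2(\sqrt N+\sqrt p)\lesssim\Theta\sqrt N .
\]
Item 1 of lemma \ref{lem:gauss} now gives
\[
\left(\E_GQ(G)^N\right)^{1/N}\lesssim\Theta\sqrt N+\Theta\sqrt{N+\ln(N|\cu|)}\lesssim\Theta\sqrt{N\Gamma}.
\]
The same holds for $\z'\notin\cg$, where $Q=0$. To finish, note that $\E_G(\E_{\phi,\z'}Q(G)^N)^{1/N}\le(\E_{\phi,\z'}\E_GQ(G)^N)^{1/N}$.
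\end{proof}

\subsection{Replacing Weights by Constant Biases}

\begin{lemma}\label{lem:freeze}
Let $W\in\cw$, $C\in K$ and $\epsilon\in[\frac1{2m},\frac14]$, and suppose that $\|W-C\|_C\le\epsilon$. Then there is $\bu^*\in\cu$ such that
\[
\Big\|\one_\ca\big(\ell(f_W(\x),y)-\ell(F_C(\x,\bu^*),y)\big)\Big\|_{\psi_2}\lesssim\epsilon .
\]
\end{lemma}
\begin{proof}
Let $\Delta=W-C$. From $\nu(\Delta)\le\epsilon$ we get
\begin{equation}\label{eq:small}
L\kappa\Lambda^2\|\Delta\|\le\epsilon,\qquad L\kappa\Lambda^3\sum_{j<i}R_j\|\Delta_i\|\le\epsilon .
\end{equation}
In particular $\|\Delta\|\le\frac1{4\Lambda}$, so $C$ is $2\Lambda$-stable by lemma \ref{lem:stable}. By \eqref{eq:standing} we also have $L\Lambda\tau\sqrt N\le1/m\le2\epsilon$.

\medskip\noindent\emph{Step 1: the input-dependent bias.}
Let $\bu(\x)=\Delta H_W(\x,0)$. This map is $\Lambda\|\Delta\|$-Lipschitz. By item 2 of lemma \ref{lem:stable},
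\[
\bu(\x)=\Delta H_C(\x,\bu(\x))\qquad\text{and}\qquad\ell(f_W(\x),y)=g_C(\x,y,\bu(\x)).
\]
The map $\bu\mapsto\Delta\tilde H(\x,\bu)$ is $\frac12$-Lipschitz, so it has a unique fixed point $\tilde\bu(\x)$. By the implicit function theorem $\tilde\bu$ is smooth. Comparing the two fixed point equations gives $\|\tilde\bu-\bu\|\le\frac12\|\tilde\bu-\bu\|+\frac12\tau\sqrt N$, that is, $\|\tilde\bu-\bu\|\le\tau\sqrt N$.

Put $\bv(\z)=\tilde\bu(T(\z))$. On $\ca$ we have $\|\bu(\x)-\bv(\z)\|\le e\kappa\Lambda\|\Delta\|+\tau\sqrt N$. Together with $|\tilde g-g_C|\le2L\Lambda\tau\sqrt N$, this gives
\begin{equation}\label{eq:step1}
\one_\ca\left|\ell(f_W(\x),y)-\tilde g(\x,y,\bv(\z))\right|\lesssim\epsilon .
\end{equation}
For $\z\in\cg$ we have $\|\bv(\z)\|\le\|\Delta\|(M+\Lambda m^6)+\tau\sqrt N\le Mm^6$. So for such $\z$, the vector $\bv(\z)$ is within $m^{-6}$ of $\cu$.

\medskip\noindent\emph{Step 2: its derivative.}
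Let $P$ be the Jacobian of $\x\mapsto\tilde H(\x,\tilde\bu(\x))$. Then $D\tilde\bu=\Delta P$ and $P=\partial_\x\tilde H+(\partial_\bu\tilde H)\Delta P$, with the partial derivatives taken at $(\x,\tilde\bu(\x))$. It follows that $\|P\|\le4\Lambda$ and
\begin{equation}\label{eq:jac}
\|D\tilde\bu\|\le4\Lambda\|\Delta\|\le1,\qquad D\tilde\bu=\Delta\,\partial_\x\tilde H+B,\quad\text{where }B=\Delta(\partial_\bu\tilde H)\Delta P.
\end{equation}
The vector $\bh_i$ does not depend on $\bu_j$ for $j\ge i$, and smoothing preserves this. So the $(i,j)$ block of $\partial_\bu\tilde H$ vanishes unless $j<i$. Since $W,C\in K$ we have $\|\Delta_j\|_F\le2R_j$, and therefore
\begin{equation}\label{eq:cross}
\|B\|_F\le8\Lambda^2\sum_{j<i}\|\Delta_i\|\|\Delta_j\|_F\le16\Lambda^2\sum_{j<i}R_j\|\Delta_i\|\le\frac{16\,\epsilon}{L\kappa\Lambda}.
\end{equation}

\medskip\noindent\emph{Step 3: decoupling the bias from the input.}
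Let $\bar g(\x,y)=\E_{\z''}\tilde g(\x,y,\bv(\z''))$ and
\[
X=\inner{\nabla\tilde g(\x,y,\bv(\z')),\ D\bv(\z')\bw}.
\]
Then $X$ is the derivative in $\phi$ of $\tilde g(\x,y,\bv(\z'))$. By \eqref{eq:jac}, $|X|\le2L\Lambda\|DT(\z')\bw\|$, so $X$ is integrable and
\begin{equation}\label{eq:rotate}
\bar g(\x,y)-\tilde g(\x,y,\bv(\z))=\frac\pi2\,\E[X\mid\xi].
\end{equation}
If $\z\in\cg_0$, the event $\z'\notin\cg$ contributes at most $2L\Lambda\beta(\z)\lesssim\epsilon$ to this conditional expectation.

For $\z'\in\cg$, let $\hat\bu$ be a point of $\cu$ nearest to $\bv(\z')$, with ties broken in a fixed order. Otherwise let $\hat\bu$ be a fixed point of $\cu$. By \eqref{eq:jac}, with $B$ evaluated at $T(\z')$,
\[
\one_{\z'\in\cg}X=Z_{\hat\bu}(\Delta)+\big(Z_{\bv(\z')}(\Delta)-Z_{\hat\bu}(\Delta)\big)+\one_{\z'\in\cg}\inner{\nabla\tilde g(\x,y,\bv(\z')),\,B\,DT(\z')\bw}.
\]
We show that each of the three terms has $L_p$ norm $\lesssim\epsilon\sqrt p$, for every integer $p\ge2$. Put $Y=\one_{\z'\in\cg}\|DT(\z')\bw\|$. By lemma \ref{lem:gauss}, $\|Y\|_p\lesssim\kappa(\sqrt N+\sqrt p)$.
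\begin{itemize}
\item The vector $\hat\bu$ is a function of $\z'$. Hence for $p\le N$,
\[
\E|Z_{\hat\bu}(\Delta)|^p=p^{p/2}\,\E\,Q_{p,\hat\bu}(\Delta)^p\le p^{p/2}\left(\E\,Q(\Delta)^N\right)^{p/N}\le(\epsilon\sqrt p)^p .
\]
For $p>N$ we use $|Z_{\hat\bu}(\Delta)|\le4L\Lambda^2\|\Delta\|Y$ and \eqref{eq:small}.
\item The maps $\nabla\tilde g$ and $\partial_\x\tilde H$ are Lipschitz in $\bu$, with constants $2L\Lambda m^2$ and $2\Lambda m^2$. So the second term is at most $8L\Lambda^2m^{-4}\|\Delta\|Y$ in absolute value. The claim follows from \eqref{eq:small} and $N\le m$.
\item The third term is at most $2L\Lambda\one_{\z'\in\cg}\|B\,DT(\z')\bw\|$ in absolute value, and $B$ is a function of $\z'$. The claim follows by conditioning on $\z'$ and using item 2 of lemma \ref{lem:gauss} and \eqref{eq:cross}.
\end{itemize}
Thus $\|\one_{\z'\in\cg}X\|_{\psi_2}\lesssim\epsilon$, and the same holds for its conditional expectation given $\xi$. By \eqref{eq:rotate},
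\begin{equation}\label{eq:step3}
\left\|\one_\ca\big(\tilde g(\x,y,\bv(\z))-\bar g(\x,y)\big)\right\|_{\psi_2}\lesssim\epsilon .
\end{equation}

\medskip\noindent\emph{Step 4: choosing one bias vector.}
Run the same rotation from a fresh standard Gaussian $\z^*$ in place of $\z$, and let $X^*$ be the resulting derivative. As in \eqref{eq:rotate}, for $\z^*\in\cg_0$,
\[
\left|\bar g(\x,y)-\tilde g(\x,y,\bv(\z^*))\right|\lesssim\epsilon+|\bar X|,\qquad\text{where }\bar X=\E\left[\one_{\z'\in\cg}X^*\,\middle|\,\x,y,\z^*\right].
\]
This time $\bw$ is independent of $(\x,y,\phi,\z')$. Conditionally on these, $\one_{\z'\in\cg}X^*$ is a centered Gaussian with standard deviation at most $2L\Lambda\cdot4\Lambda\|\Delta\|\cdot e\kappa\lesssim\epsilon$. So $\E e^{\bar X^2/s^2}\le2$ for some $s\lesssim\epsilon$.

By Markov's inequality, the values of $\z^*$ with $\E_{\x,y}e^{\bar X^2/s^2}\le4$ have probability at least $\frac12$. By \eqref{eq:good}, one of them lies in $\cg_0$. Fix it. Jensen's inequality gives $\E_{\x,y}e^{\bar X^2/(2s^2)}\le2$, and hence
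\[
\left\|\bar g(\x,y)-\tilde g(\x,y,\bv(\z^*))\right\|_{\psi_2}\lesssim\epsilon .
\]
Take $\bu^*\in\cu$ within $m^{-6}$ of $\bv(\z^*)$. Then $|\tilde g(\x,y,\bv(\z^*))-g_C(\x,y,\bu^*)|\lesssim\epsilon$ everywhere. Combining these two bounds with \eqref{eq:step1} and \eqref{eq:step3} proves the lemma.
\end{proof}

\section{Sample Complexity of Neural Networks}

We can now state the main result. The reference matrices and the activations are arbitrary. They may depend on the distribution, but not on the sample.

\begin{theorem}\label{thm:upper}
Consider networks of depth $t$ with $N$ neurons. Let $L,\kappa,\Lambda,M\ge1$ and $m\ge2$, and let
\[
\ch=\left\{f_W:W\text{ is }\Lambda\text{-stable and }\|W_i-W_i^0\|_F\le R_i\text{ for all }i\right\}.
\]
Let $\ell$ be an $L$-Lipschitz loss with values in $[0,1]$. Let $\cd$ be any distribution of $(\x,y)$ for which $\x$ is $(\kappa,10\ln m)$-regular, and suppose that $\|H_W(\E\x,0)\|\le M$ for all the weights $W$ above. Then
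\[
\E_{S\sim\cd^m}\rep_\cd(S,\ch)\lesssim L\kappa\Lambda^2\Big(1+\sum_iR_i+\Lambda\sum_{j<i}R_iR_j\Big)\sqrt{\frac{tN\ln(mM)}m}\;\ln m .
\]
With probability at least $1-\delta$, $\rep_\cd(S,\ch)$ exceeds its expectation by at most $\sqrt{\ln(1/\delta)/(2m)}$.
\end{theorem}

The sizes of the inputs and of the hidden layers enter only through $\ln M$. If $\rho_i(0)=0$ for all $i$, as for the ReLU, we can take $M=\max(1,\Lambda\|\E\x\|)$. If the activations are $1$-Lipschitz and the spectral norms are at most $1$, then $\Lambda=t+1$ is admissible, so the bound is polynomial in the depth. For the class in the introduction we get the following.

\begin{corollary}\label{cor:main}
Fix $t\ge2$ and $r,L\ge1$. Let all widths be at most $d$, and let the $\rho_i$ be $1$-Lipschitz with $\|\rho_i(0)\|\le\sqrt d$. For arbitrary $W_i^0$ let
\[
\ch=\left\{f_W:\|W_i\|\le r\text{ and }\|W_i-W_i^0\|_F\le R_i\text{ for all }i\right\},
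\]
and let $R_{(1)}\ge R_{(2)}$ be the two largest of the numbers $\max(R_i,1)$. Suppose that $\x$ is a $1$-Lipschitz image of a log-concave vector in $\reals^d$ with covariance at most $I$, and that $\|\E\x\|\le\sqrt d$. Then for any labels and any $L$-Lipschitz loss with values in $[0,1]$,
\[
\E_{S\sim\cd^m}\rep_\cd(S,\ch)\le\tilde O\left(R_{(1)}R_{(2)}\sqrt{\frac dm}\right),
\]
where $\tilde O$ hides a constant depending on $t,r,L$ and a fixed power of $\ln(dm)$.
\end{corollary}
\begin{proof}
By lemmas \ref{lem:regular} and \ref{lem:stable}, theorem \ref{thm:upper} applies with $\Lambda=(t+1)r^t$, $N\le(t+1)d$, $M=O(\sqrt d)$ and $\kappa\lesssim\ln m\,\ln^6(2d)$.
\end{proof}

\begin{remark}
The proof of theorem \ref{thm:upper} is unchanged if $\bh_{i+1}\in\reals^{d_i}$ is any fixed continuous function of $\x$ and of the vectors $W_j\bh_j+\bu_j$, $j\le i$. In particular it covers residual connections. The theorem also extends to mixtures of $k$ distributions that each satisfy its hypotheses, at the cost of a factor $\sqrt k$. Indeed, condition on the numbers $m_1,\ldots,m_k$ of examples from each component, apply the theorem to each, and use $\sum_j\sqrt{m_j}\le\sqrt{km}$. The fluctuations of the $m_j$ add at most $\sqrt{k/m}$.
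\end{remark}

We complement the upper bound with two lower bounds. The first shows that corollary \ref{cor:main} is optimal, up to logarithmic factors, when $R_{(2)}=O(1)$. It is a counterpart, for Gaussian inputs, of the distribution-free lower bound in \cite{DG19}.

\begin{theorem}\label{thm:lower}
Let $d$ be larger than a universal constant and let $1\le R\le\sqrt d$. Let $\ch$ be the class of ReLU networks $W_2\circ\rho\circ W_1$ with $d$ inputs, $d$ hidden neurons and one output, such that $\|W_1\|,\|W_2\|\le1$ and $\|W_1\|_F\le R$. There is a $1$-Lipschitz loss such that for every $m$, some distribution $\cd$ with standard Gaussian inputs satisfies
\[
\E_{S\sim\cd^m}\rep_\cd(S,\ch)\gtrsim\min\left(1,\sqrt{dR^2/m}\right).
\]
\end{theorem}

The second shows that regularity cannot be replaced by bounds on the norm and the covariance of the inputs. It is a direct sum version of the constructions in \cite{DG24,MS23}.

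\begin{theorem}\label{thm:worst}
For every even $d$ there are a $1$-Lipschitz map $\rho:\reals^d\to\reals^d$, matrices $W_1^0,W_2^0$ of spectral norm $1$, a $4$-Lipschitz loss, and a distribution $\cd$ whose inputs have norm $\sqrt d$ and covariance at most $I$, such that the class
\[
\ch=\left\{W_2^0\circ\rho\circ W_1:\|W_1-W_1^0\|_F\le1\right\}
\]
has $\rep_\cd(S,\ch)\ge\frac12$ for every sample $S$ of at most $d^2/8$ points from the support of $\cd$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}
We use the notation of section \ref{sec:norm}. Since $\rep_\cd(S,\ch)\le1$, we may assume \eqref{eq:standing}. Let
\[
\cf=\left\{\xi\mapsto\one_\ca(\xi)\,\ell(f_W(\x),y):W\in\cw\right\}.
\]
By \eqref{eq:good}, multiplying all the losses by $\one_\ca$ changes the expected supremum by at most $4m^{-2}$. So it suffices to verify the two conditions of lemma \ref{lem:chain} for $\cf$, with a universal constant $A$ and with $n\lesssim t\Theta^2N\Gamma$.

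Fix $\epsilon\in[\frac1{2m},\frac14]$. The set $K-W^0\subset V$ is closed and convex, contains $0$, and lies in the ball of radius $\sqrt t$. By lemmas \ref{lem:cover} and \ref{lem:width} there is $\cc\subset K$ with
\[
\ln|\cc|\lesssim\frac{t\Theta^2N\Gamma}{\epsilon^2}
\]
such that every $W\in K$ has some $C\in\cc$ with $\|W-C\|_C\le\epsilon$. By lemma \ref{lem:freeze}, every member of $\cf$ is within $\psi_2$-distance $O(\epsilon)$ of one of the functions
\[
\one_\ca(\xi)\,\ell(F_C(\x,\bu),y),\qquad C\in\cc,\ \bu\in\cu .
\]
As $\ln|\cu|\lesssim N\Gamma$, this is the first condition.

For the second, let $W,W'\in\cw$. By item 2 of lemma \ref{lem:stable}, on $\ca$ we have
\begin{align*}
|\ell(f_W(\x),y)-\ell(f_{W'}(\x),y)|&\le L\Lambda\|W-W'\|\,\|H_W(\x,0)\|\\
&\le L\Lambda\big(M+\Lambda(m^6+e\kappa)\big)\|W-W'\|\le Mm^7\|W-W'\|_F .
\end{align*}
The set $\cw$ lies in a Frobenius ball of radius at most $m$ and dimension at most $N^2$. Hence $\cf$ contains a $\frac1m$-net in the supremum norm whose log-size is $\lesssim N^2\Gamma\le mN\Gamma$. This is the second condition, and the bound on the expectation follows.

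Changing one example changes $\rep_\cd(S,\ch)$ by at most $1/m$, so the last claim is McDiarmid's inequality. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:worst}}

\subsection{Gaussian Inputs}
Let $k=\lfloor\min(R^2,d/16)\rfloor$, so that $k\gtrsim R^2$. For a $2k\times d$ matrix $U$ with orthonormal rows $\bu_1,\ldots,\bu_{2k}$ define
\[
q_U(\x)=\frac1{\sqrt{2k}}\sum_{j=1}^{2k}(-1)^j\left|\inner{\bu_j,\x}\right| .
\]
This function is $1$-Lipschitz. Under the standard Gaussian it has mean $0$ and variance $\sigma^2=1-2/\pi$. For $0<\alpha\le1/3$ we have $\alpha q_U\in\ch$. Indeed, take $4k$ hidden neurons with weights $\pm\bu_j/2$ and output weights $(-1)^j2\alpha/\sqrt{2k}$. Then $\|W_1\|=1/\sqrt2$, $\|W_1\|_F=\sqrt k$ and $\|W_2\|=2\sqrt2\alpha$.

We first find many well separated functions of this form. The absolute value is even, so its Hermite expansion has no linear term. Thus standard Gaussians $X,X'$ with correlation $s$ satisfy $|\mathrm{Cov}(|X|,|X'|)|\le\sigma^2s^2$, and
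\[
|\E\,q_Uq_{U'}|\le\frac{\sigma^2}{2k}\|U'U^T\|_F^2 .
\]
For a fixed $U$ and a uniformly random $U'$ we have $\E\|U'U^T\|_F^2=4k^2/d\le k/4$. The map $U'\mapsto\|U'U^T\|_F$ is $1$-Lipschitz. By concentration on the special orthogonal group \cite{Mec19}, $\Pr(\|U'U^T\|_F^2>k)\le e^{-ckd}$ for a universal $c>0$. Choosing matrices greedily, we obtain a family of at least $e^{ckd}$ matrices in which all distinct pairs have $\|U'U^T\|_F^2\le k$, and hence $\|q_U-q_{U'}\|_2\ge\sigma$.

Let $\chi(s)=\max(-1,\min(1,s))$ and $g_U=\chi(\alpha q_U)$. We have $|\chi(s)-s|\le s^2$, and $\|q_U\|_4\lesssim1$ by Gaussian concentration. So we can fix a universal $\alpha$ with $\|g_U-\alpha q_U\|_2\le\alpha\sigma/4$. Then $\|g_U-g_{U'}\|_2\ge\alpha\sigma/2$ within the family. By rotation invariance, all the $g_U$ have the same $L_2$ norm.

Take $\cy=\{\pm1\}$ and $\ell(s,y)=(1-y\chi(s))/2$. For $\theta\in(0,1]$ let $\cd_U$ have Gaussian inputs and $\E[y\mid\x]=\theta g_U(\x)$. For distinct $U,U'$ in the family,
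\[
\ell_{\cd_U}(\alpha q_{U'})-\ell_{\cd_U}(\alpha q_U)=\frac\theta4\|g_U-g_{U'}\|_2^2\gtrsim\theta .
\]
The Kullback--Leibler divergence of $\cd_U$ from the distribution with independent uniform labels is at most $\theta^2$. Let $\theta$ be a small constant multiple of $\min(1,\sqrt{kd/m})$. By Fano's inequality, any estimator of $U$ from $m$ examples errs with probability at least $\frac12$ for some $U$ in the family. In particular, empirical risk minimization over the family has expected excess loss $\gtrsim\theta$ for some $U$. Its expected excess loss is at most $\E\,\rep_{\cd_U}(S,\ch)$, which proves theorem \ref{thm:lower}. \qed

\subsection{Worst-Case Inputs}
Let $d=2n$. By a volume argument, there are vectors $\bc(s)$, $s\in\{\pm1\}^n$, in the unit ball of $\reals^n$ with pairwise distances at least $\frac12$. The points $(\sqrt n\be_i,\bc(s))$ also have pairwise distances at least $\frac12$. So the assignment $(\sqrt n\be_i,\bc(s))\mapsto s_i/4$ extends to a $1$-Lipschitz function on $\reals^d$. Let $\rho$ have this function as its first coordinate, and zero in the others. Let $W_1^0=\mathrm{diag}(I_n,0)$ and $W_2^0=\be_1^T$.

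Let the input be uniform on the $n^2$ points $\x_{ij}=\sqrt n(\be_i,\be_j)$. It has norm $\sqrt d$, and its two halves are independent with covariance at most $I$. Given $s^1,\ldots,s^n\in\{\pm1\}^n$, let $W_1=\mathrm{diag}(I_n,A)$, where the $j$'th column of $A$ is $\bc(s^j)/\sqrt n$. Then $\|W_1-W_1^0\|_F\le1$, and the network maps $\x_{ij}$ to $s^j_i/4$. Hence $\ch$ realizes every pattern of values $\pm\frac14$ on these points.

Let all labels be $1$, and let $\ell(s,1)=\max(0,\min(1,1-4s))$. Given $S$, some network in $\ch$ outputs $\frac14$ on the points of $S$ and $-\frac14$ on all the others. Its empirical loss is $0$. If $|S|\le n^2/2$, its expected loss is at least $\frac12$. This proves theorem \ref{thm:worst}. \qed

\section{Future Work}
The most immediate question is whether $R^4$ can be replaced by $R^2$ when all layers move. The products $R_iR_j$ enter only through \eqref{eq:cross}, which bounds the interaction between the undescribed parts of two layers by its worst case. For analytic activations, \cite{DG19} avoids this interaction by sketching the layers independently. We do not know how to do so here.

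Second, regularity is a sufficient condition, and we have not identified the weakest one. Does concentration of Lipschitz functions, as assumed in \cite{BS23}, suffice? What happens on the discrete cube? We also note that theorem \ref{thm:worst} uses an activation that is not coordinate-wise, so it makes no claim about ReLU networks on worst-case inputs.

Finally, stability is a global Lipschitz condition, and we did not try to optimize the powers of $\Lambda$. A version of theorem \ref{thm:upper} that needs stability only near the training examples, as in \cite{WM20}, would be easier to evaluate on trained networks.

\end{document}
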